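# Optimal Sample Size for the Balanced *k*-median Problem with Rankings Only

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang's randomized greedy algorithm for the balanced *k*-median problem uses only the clients' rankings of the facilities, but it consults every client. We ask how many clients must be consulted. The benchmark is the best solution with at most $k$ clusters, each holding at least a $1/k$ fraction of the clients. An algorithm sees the rankings of $s$ random clients and opens at most $k+\gamma-1$ facilities, where $1\le\gamma\le k$. Its output need not be balanced. For large $k$ and every $\rho\ge 6000$, the least $s$ that gives ratio $\rho$ with probability $3/4$ is

$$\Theta\!\left(\frac{k^3\ln^2(2\gamma)}{\gamma^2\,\ln\min(\gamma\rho,\,k)}\right).$$

With $k$ facilities, a constant ratio therefore needs $\Theta(k^3)$ rankings, whereas $O(k\ln k)$ samples suffice when distances are known. Below order $k^3/\ln k$ rankings, no finite ratio is possible. The upper bound is attained in expected polynomial time.

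**Keywords:** *k*-median; sample size; approximation ratio; rankings; greedy.

## I. INTRODUCTION

Let $F$ be a set of facilities and $C$ a set of $n$ clients in a metric space, where several points may share a location. Write $\mathrm{cost}(R)=\frac1n\sum_{v\in C}d(v,R)$ for $R\subseteq F$. A *balanced solution* partitions $C$ into at most $k$ clusters, each with at least $n/k$ clients, and gives each cluster one facility. Let $OPT$ be the least average client distance of a balanced solution. This is the problem of Wang [1] with balance parameter $\alpha=1$. For smaller $\alpha$, our upper bounds apply with $k$ replaced by $\lceil k/\alpha\rceil$.

Each client ranks the facilities by distance, with ties broken arbitrarily. Our algorithms receive the rankings of $s$ independent uniformly random clients, and no distances. They open a set $R$ of at most $K=k+\gamma-1$ facilities, where $\gamma$ is an integer with $1\le\gamma\le k$. As in [1], every client then uses its nearest open facility. An algorithm has *ratio* $\rho$ if, on every instance, $\mathrm{cost}(R)\le\rho\cdot OPT$ with probability at least $3/4$.

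When distances are known, $O(k\ln k)$ sampled clients suffice for a constant ratio, as shown by Meyerson, O'Callaghan and Plotkin [2]. Without balance, rankings alone give no finite ratio for $k\ge3$ [3]. The known remedies use exponentially many facilities or distance queries [4, 5]. Kalayci, Kempe and Kher [6] use all the rankings to represent well every group that exceeds $n/k$ by a constant factor. Sampled rankings have been studied for $k=1$ [7]. The closest work we know is by Kehne [8], who samples approval ballots to find a committee with justified representation. His sample size lies between order $k^3$ (for polynomially small failure probability) and roughly $k^4\log|F|$. That problem has no cost objective.

Wang's algorithm samples $O(k\ln k)$ clients, opens their nearest facilities, and repeatedly closes the least loaded one. None of these steps needs a distance. However, the loads are counted over all $n$ clients, and the proved ratio grows with the quotient $\beta$ of the largest and smallest distances. How large must the sample be if it is the only information available and the ratio may not depend on $\beta$?

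Theorems 7 and 9 give the answer displayed in the abstract, with constants independent of $k$, $\gamma$, $\rho$, $n$ and $|F|$. Section II builds a candidate set of constant ratio. Section III trades ratio for samples by a randomized form of Wang's deletion step. Section IV proves the lower bound.

## II. GENERATING THE CANDIDATE FACILITY SET

Fix an optimal balanced solution with clusters $C_i$ and facilities $f_i^*$. Put $p_i=|C_i|/n\ge1/k$, and $r_v=d(v,f_i^*)$ for $v\in C_i$. Let $S$ be a sample of $s=k\ell$ clients, with repetitions counted separately. Let $S_i$ be its part in $C_i$, and $n_i=|S_i|$. Write

$$r(S)=\sum_{v\in S}r_v,\qquad \mathrm{cost}_S(R)=\sum_{v\in S}d(v,R),\qquad x_+=\max(x,0).$$

Then $\mathbb E\,r(S)=s\cdot OPT$. The first lemma is the sampling argument of [1, 2].

**Lemma 1:** If $\ell\ge8\ln(100k)$, then with probability at least $0.99$ we have $n_i\ge sp_i/2$ for all $i$. In that event every nonempty $R$ satisfies

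$$\mathrm{cost}(R)\le OPT+\frac2s\sum_i n_i\,d(f_i^*,R)\le OPT+\frac2s\big(\mathrm{cost}_S(R)+r(S)\big).$$

**Proof:** By the Chernoff bound, the failure probability is at most $ke^{-\ell/8}$. The two inequalities follow from $d(v,R)\le r_v+d(f_i^*,R)$ and $d(f_i^*,R)\le r_v+d(v,R)$ for $v\in C_i$. ∎

Let $y_f\ge0$ be rational numbers with $\sum_f y_f=K$. Each $v\in S$ assigns one unit of demand to facilities in the order of its ranking, using at most $y_f$ at $f$. Let $\mathrm{frac}(y)$ be the total cost. In every metric consistent with the rankings, this is the cheapest fractional assignment to $y$.

We use the following theorem of Charikar and Li [9]. For a known metric, a randomized polynomial-time algorithm opens at most $K$ facilities at expected cost at most $3.25$ times the optimum of the natural linear program for $K$-median. That optimum is at most $\mathrm{frac}(y)$.

The next lemma applies the metarounding method of Carr and Vempala [10] to the cone of consistent metrics. Optimizing over this cone, and averaging within it, are established ideas [11, 12].

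**Lemma 2:** From $y$ and the rankings of $S$ one can compute, in expected polynomial time, a distribution over sets $R$ of at most $K$ facilities such that $\mathbb E\,\mathrm{cost}_S(R)\le4\,\mathrm{frac}(y)$ in every consistent metric.

**Proof:** Let $\mathcal D$ be the cone of functions $d:S\times F\to\mathbb R_{\ge0}$ that are nondecreasing along each ranking and satisfy

$$d(v,f)\le d(v,f')+d(u,f')+d(u,f)$$

for all $u,v,f,f'$. Each such function extends to a metric by shortest paths. The rankings determine all assignments, so $\mathrm{cost}_S(R)$ and $\mathrm{frac}(y)$ are linear functions of $d\in\mathcal D$.

Consider the system $d\in\mathcal D$, with $\mathrm{cost}_S(R)\ge4\,\mathrm{frac}(y)+1$ for all $R$ with $1\le|R|\le K$. For any $d\in\mathcal D$, the algorithm of [9] finds a violated inequality with probability at least $3/16$, by Markov's inequality. So the ellipsoid method finds a family $\mathcal R$ of polynomially many sets whose inequalities are already infeasible.

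By scaling, every $d\in\mathcal D$ has some $R\in\mathcal R$ with $\mathrm{cost}_S(R)\le4\,\mathrm{frac}(y)$. Apply the minimax theorem to the payoff $\mathrm{cost}_S(R)-4\,\mathrm{frac}(y)$, with $R\in\mathcal R$ and $d$ in the polytope $\{d\in\mathcal D:\sum_{v,f} d(v,f)=1\}$. This gives the distribution, and a linear program of polynomial size computes it. ∎

To generate the *candidate set*, let $y_f$ be $K/s$ times the number of sampled clients who rank $f$ first, and draw $R$ from Lemma 2.

**Theorem 3:** There is an absolute constant $c_1$ such that, if $\ell\ge c_1k^2\ln(2\gamma)/\gamma^2$, the candidate set satisfies $\mathrm{cost}(R)\le6000\cdot OPT$ with probability at least $0.98$.

**Proof:** We first bound the total shortage $U=\sum_i(s/K-n_i)_+$. Put $x_0=\ell-s/K\ge\ell(\gamma-1)/(2k)$. The Chernoff bound gives $\Pr[n_i\le\ell-x]\le e^{-x^2/(2\ell)}$, so

$$\mathbb E\,U\le k\int_{x_0}^\infty e^{-x^2/(2\ell)}dx\le2k\sqrt\ell\,e^{-x_0^2/(2\ell)}.$$

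For $c_1\ge32$ the exponential is at most $1/\gamma$. This is trivial for $\gamma=1$, and otherwise follows from $x_0\ge\ell\gamma/(4k)$. Hence $\mathbb E\,U\le2k\sqrt\ell/\gamma\le\ell/2000$ for large $c_1$.

For any $M>0$, the truncated metric $\min(d,M)$ is also consistent with the rankings. We bound $\mathrm{frac}(y)$ in this metric. Let $v\in S_i$ spread $\min(1,n_iK/s)$ of its demand evenly over the first choices of the clients $u\in S_i$. The first choice of $u$ is within $r_v+2r_u$ of $v$, so these assignments cost at most $3r(S)$ in total. This is the estimate in Theorem 3 of [1]. The remaining demand of $S_i$ is $n_i(1-n_iK/s)_+\le(s/K-n_i)_+$, and it costs at most $M$ per unit. Therefore

$$\mathrm{frac}(y)\le3r(S)+MU.$$

Let $Z=\sum_in_i\min(d(f_i^*,R),M)$. This is at most $r(S)$ plus the truncated cost of $R$ on $S$. By Lemma 2,

$$\mathbb E\,Z\le13s\cdot OPT+M\ell/500.$$

If $OPT>0$, take $M=6500k\cdot OPT$. Otherwise take $M$ below every positive distance. In both cases Markov's inequality gives $Z\le2M\ell/5$ with probability at least $0.99$.

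Since $\ln(2x)/x^2$ decreases for $x\ge1$, we have $\ell\ge c_1\ln(2k)$, and Lemma 1 applies. When both events hold, every $n_i\ge\ell/2$, so every $d(f_i^*,R)<M$. If $OPT=0$, this gives $\mathrm{cost}(R)=0$. Otherwise no term of $Z$ is truncated, and $\mathrm{cost}(R)\le OPT+2Z/s\le5201\cdot OPT$. ∎

## III. GREEDY ALGORITHM WITH A SMALLER SAMPLE

### A. Algorithm

A smaller sample cannot tell whether a given facility serves a full cluster. It can still reveal a few facilities whose sampled loads are unusually low, and these are more likely to be truly underloaded. The algorithm opens some extra facilities and then deletes from this lower tail.

For an integer $q\ge1$, put

$$D=q\gamma,\qquad\lambda=\frac{8\ln(2\gamma)}{\gamma},\qquad\ell=\Big\lceil\frac{2k^2\lambda}{D}\Big\rceil,\qquad\tau=\ell\Big(1-\frac{2D}{k}\Big),\qquad H=(2\gamma)^{800q}.$$

Throughout the description and analysis of this algorithm we assume $H\le k^{1/4}$.

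**Input:** Facility set $F$, sampled rankings, parameters $k,\gamma,q$.

**Output:** A set $R$ of at most $K$ facilities.

(1) Generate a candidate set $R_0$ by Theorem 3, with $D$ in place of $\gamma$. Set $R=R_0$.

(2) Draw a new sample $S$ of $s=k\ell$ clients.

(3) If $|R|\le K$, return $R$.

(4) For $f\in R$, let $N(f)$ be the number of clients of $S$ whose first choice in $R$ is $f$. Put $w_f=(\tau-N(f))_+$ and $W(R)=\sum_{f\in R}w_f$.

(5) Delete one facility, choosing $f$ with probability $w_f/W(R)$, or arbitrarily if $W(R)=0$. Go to (3).

### B. Complexity Analysis

Since $\ln(2D)\le q\ln(2\gamma)$, the two samples together contain $O(k^3\ln(2\gamma)/(q\gamma^2))$ clients. The expected running time is polynomial in $k$ and $|F|$.

To bound the ratio, let $\Delta_f=\mathrm{cost}_S(R\setminus\{f\})-\mathrm{cost}_S(R)$ and $Y=\sum_i(\tau-n_i)_+$. The cancellation in the next proof resembles the one used by Chrobak, Kenyon and Young [13] for deletion with known distances.

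**Lemma 4:** For every $R$ with $|R|\ge2$ there are numbers $0\le w'_f\le w_f$ such that

$$\sum_f(w_f-w'_f)\le Y\qquad\text{and}\qquad\sum_fw'_f\Delta_f\le4\tau\,r(S).$$

**Proof:** Let $a(v)$ be the first choice of $v$ in $R$, and put $g_v=d(v,R\setminus\{a(v)\})-d(v,R)\ge0$. Then $\Delta_f=\sum_{v:a(v)=f}g_v$. If $u,v\in S_i$ and $a(u)\ne a(v)$, then

$$g_v\le d(v,a(u))-d(v,R)\le r_v+r_u+d(u,R)-d(v,R).$$

Adding the symmetric inequality gives $g_u+g_v\le2(r_u+r_v)$. For $v\in S_i$, let $o_v$ be the fraction of clients $u\in S_i$ with $a(u)\ne a(v)$. Sum over the unordered pairs in $S_i$ with different choices, divide by $n_i$, and sum over $i$. This gives

$$\sum_{v\in S}o_vg_v\le2r(S).\tag{1}$$

Let $e_f$ be the sum of $(\tau-n_i)_+$ over those $i$ for which more than half of $S_i$ chooses $f$. Put $w'_f=(w_f-e_f)_+$. Since $\sum_fe_f\le Y$, the first claim holds.

By (1), it remains to show $o_v\ge w'_f/(2\tau)$ whenever $v\in S_i$ and $a(v)=f$. If at most half of $S_i$ chooses $f$, then $o_v\ge1/2$, and $w'_f\le\tau$ gives the claim. Otherwise put $m=\min(\tau,n_i)$. Then $e_f\ge\tau-m$, so $w'_f\le(m-N(f))_+$. Also $o_v\ge(1-N(f)/n_i)_+\ge(m-N(f))_+/\tau$. ∎

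Let $\varphi(\mu)=\mathbb E(\tau-N)_+$, where $N$ is binomial with $s$ trials and mean $\mu$. This function is nonincreasing. It is also convex, being a Bernstein polynomial of a convex function. Since there are at most $k$ clusters and $\mathbb E\,n_i\ge\ell$, we have $\mathbb E\,Y\le k\varphi(\ell)$.

**Lemma 5:** We have $\varphi(\ell)\ge\sqrt\ell/H$. Moreover, for any fixed $R_0$, with probability at least $0.99$ every $R\subseteq R_0$ with $|R|=k+i$ and $\gamma\le i<D$ satisfies

$$W(R)\ge\tfrac12\,k\,e^{\lambda i}\varphi(\ell).$$

**Proof:** Our assumption gives $D\le H\le k^{1/4}$, $k\ge2^{3200}$ and $k\le\ell\le4k^2\lambda/D$. Let $P_\mu$ denote the binomial law above. The inequality $\ln x\ge1-1/x$, applied to both factors of the likelihood ratio, gives

$$\frac{P_\mu(N)}{P_{\mu'}(N)}\ge\exp\frac{(\mu-\mu')(N-\mu)}{\mu(1-\mu/s)}.\tag{2}$$

Write $\tau=\ell-t\sqrt\ell$. Then $t^2=4D^2\ell/k^2$ lies between $64q\ln(2\gamma)$ and $128q\ln(2\gamma)$. In particular $t\ge6$.

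Take $\mu'=\tau-3\sqrt\ell>0$. By Chebyshev's inequality, the range $|N-\mu'|\le2\sqrt\ell$ has $P_{\mu'}$-probability at least $3/4$. In this range $\tau-N\ge\sqrt\ell$, and (2) with $\mu=\ell$ bounds the likelihood ratio below by $e^{-2(t+3)(t+5)}$. Hence

$$\varphi(\ell)\ge\tfrac34\sqrt\ell\,e^{-2(t+3)(t+5)}\ge\sqrt\ell\,e^{-6t^2}\ge\sqrt\ell/H.$$

Now fix $R$ of size $k+i$, and put $\mu=k\ell/(k+i)$. Then $\ell-\mu\ge\ell i/(2k)$ and $\mu-\tau\ge\ell D/k$. For $N\le\tau$, inequality (2) gives

$$\frac{P_\mu(N)}{P_\ell(N)}\ge\exp\frac{(\ell-\mu)(\mu-\tau)}{\ell}\ge\exp\frac{iD\ell}{2k^2}\ge e^{\lambda i}.$$

So $\varphi(\mu)\ge e^{\lambda i}\varphi(\ell)$. The expected loads of the facilities in $R$ have average $\mu$, and convexity yields

$$\mathbb E\,W(R)\ge(k+i)\varphi(\mu)\ge k\,e^{\lambda i}\varphi(\ell)\ge k\sqrt\ell/H.$$

Replacing one sampled client changes $W(R)$ by at most $1$. By McDiarmid's inequality [14], $W(R)$ falls below half its mean with probability at most

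$$\exp\!\big(-(\mathbb E\,W(R))^2/(2s)\big)\le e^{-k/(2H^2)}\le e^{-\sqrt k/2}.$$

Since $|R_0|<k+D$, there are at most $(2k)^D\le(2k)^{k^{1/4}}$ sets to consider. A union bound completes the proof. ∎

**Theorem 6:** If $H\le k^{1/4}$, the greedy algorithm has ratio $H^2$.

**Proof:** Fix $R_0$ with $\mathrm{cost}(R_0)\le6000\cdot OPT$, and let $\mathcal G$ be the event of Lemma 5. For the analysis, mark a deletion of $f$ as *bad* with probability $1-w'_f/w_f$. At most one deletion occurs at each size $k+i$ with $\gamma\le i<D$. We will use

$$\sum_{i\ge\gamma}e^{-\lambda i}\le(1+1/\lambda)e^{-\lambda\gamma}\le2\gamma\,(2\gamma)^{-8}\le2^{-7}.$$

By Lemma 4, a step is bad with conditional probability at most $Y/W(R)$. So the probability that $\mathcal G$ holds and some step is bad is at most

$$\mathbb E\,Y\sum_{i\ge\gamma}\frac{2e^{-\lambda i}}{k\varphi(\ell)}\le\frac1{64}.$$

Let $V$ be the total increase of $\mathrm{cost}_S$ over the deletions that are not bad, and set $V=0$ outside $\mathcal G$. We have $\sqrt\ell/k\le\sqrt{4\lambda/D}<5$. Lemmas 4 and 5 therefore give

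$$\mathbb E[V\mid S]\le4\ell\,r(S)\cdot\frac{2H}{k\sqrt\ell}\cdot2^{-7}\le H\,r(S).$$

Thus $\mathrm{cost}_S(R_0)+V+r(S)$ has expectation at most $(H+6001)s\cdot OPT$. With probability at least $0.95$ it is at most $20$ times this bound. If also $\mathcal G$ holds, no step is bad, and the event of Lemma 1 holds, then

$$\mathrm{cost}(R)\le\big(1+40(H+6001)\big)OPT\le H^2\cdot OPT.$$

Including step (1), the failure probability is at most $0.02+0.01+1/64+0.05+0.01<1/4$. ∎

**Theorem 7:** Let $k\ge2$, $1\le\gamma\le k$, $\rho\ge6000$ and $Q=\min(\gamma\rho,k)$. Ratio $\rho$ is attained in expected polynomial time with $O\big(k^3\ln^2(2\gamma)/(\gamma^2\ln Q)\big)$ sampled rankings.

**Proof:** Put $\rho'=\min(\rho,\sqrt k)$ and $q=\lfloor\ln\rho'/(1600\ln(2\gamma))\rfloor$. If $q=0$, use Theorem 3. Otherwise $H^2\le\rho'$, and we use Theorem 6. In both cases the sample has size $O(k^3\ln(2\gamma)/((q+1)\gamma^2))$. Finally, $\ln Q\le\ln\gamma+2\ln\rho'=O((q+1)\ln(2\gamma))$. ∎

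## IV. LOWER BOUND ON THE SAMPLE SIZE

The instances consist of pairs of facilities that may or may not share a location, as in the impossibility examples of [3, 5]. The new ingredient is a rare type of block that makes extreme sample counts misleading.

Let $\rho\ge2$ and $Q=\min(\gamma\rho,k)$. Suppose first that $\gamma\le c_2k$ for a small constant $c_2$, and that $k$ is large. Define the following parameters.

- $B$ is the least multiple of $4$ with $B\ge K+\gamma$, and $\varepsilon=(B-k)/k$. Thus $\gamma/k\le\varepsilon\le4\gamma/k\le1/4$.
- $h=\lceil\gamma/4\rceil$ and $\Lambda=2h$. Thus $(2\gamma)^{1/3}\le\Lambda\le2\gamma\le Q$.
- $j$ is the least positive integer with $\Lambda^{j/4}\ge3\cdot10^4Q$, and $\omega=\Lambda^{-j/2}$. Thus $j\ln\Lambda=O(\ln Q)$. Since $\Lambda^{j/4}\ge j/3$, also $\omega\le1/(10^4jQ)$.
- $a=\operatorname{artanh}\varepsilon\le8\gamma/k$, $\;b=\tanh((2j+1)a)\le3ja$, and $N_0=\ln\Lambda/(9ja^2)$.

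Put $\theta=a\ln k/\ln\Lambda$. Then $b=O(\theta)$ and $N_0=\Omega(\theta^{-2}\ln k)$. We have $\theta\le48c_2$ if $\gamma\ge\sqrt k$, and $\theta=O(\ln k/\sqrt k)$ otherwise. So we may assume $b\le1/2$ and $N_0\ge\log_2(100k)$.

There are $B$ facilities, divided into blocks of four. Each block has a left pair and a right pair. Every facility has its own group of clients at its location. These clients rank it first, its partner second, and the other facilities in a fixed order.

Each block independently draws a number $u$. It equals $\varepsilon$ or $-\varepsilon$ with probability $(1-\omega)/2$ each, and $b$ or $-b$ with probability $\omega/2$ each. Blocks with $u=\pm b$ are called *rare*. Each left group has $(1+u)n/B$ clients, and each right group has $(1-u)n/B$. Since $\varepsilon$ and $b$ are rational, one choice of $n$ makes all these sizes integers.

In a block that is not rare, the two facilities of the lighter pair share a location, and we call this pair *merged*. Every other facility has a location of its own. Distinct locations are at distance $1$. The stated rankings are consistent with every outcome.

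**Lemma 8:** Given the sample, the blocks are independent. If a block contains at most $N_0$ sampled clients, each of its pairs is merged with conditional probability at most $\Lambda/(\Lambda+1)$.

**Proof:** The likelihood is a product over the blocks, which gives independence. By symmetry consider the left pair, which is merged only for $u=-\varepsilon$. Let the block contain $N$ sampled clients, and let $X$ be the right count minus the left count. Up to a factor independent of $u$, the likelihood of $u=\tanh x$ is

$$L(u)=e^{-xX}/\cosh^Nx.$$

If $e^{2aX}\le\Lambda$, then $L(\varepsilon)\ge L(-\varepsilon)/\Lambda$, and the claim follows. Otherwise, using $1\le\cosh x\le e^{x^2/2}$,

$$\frac{L(-b)}{L(-\varepsilon)}\ge e^{2jaX}e^{-9j^2a^2N/2}\ge\Lambda^{j}\Lambda^{-j/2}=\frac1\omega.$$

Then $u=-b$ is conditionally at least as likely as $u=-\varepsilon$, so the probability is at most $1/2$. ∎

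**Theorem 9:** For all sufficiently large $k$, all $1\le\gamma\le k$ and all $\rho\ge2$, every algorithm of ratio $\rho$ needs $\Omega\big(k^3\ln^2(2\gamma)/(\gamma^2\ln Q)\big)$ sampled rankings, whatever its running time.

**Proof:** *Case $\gamma\le c_2k$.* We show that $s\le kN_0/24$ is insufficient. This proves the claim, because $N_0=\ln^2\Lambda/(9a^2\cdot j\ln\Lambda)$.

The sample count of a block has mean $4s/B\le N_0/6$, so it exceeds $N_0$ with probability at most $2^{-N_0}$. With probability at least $0.99$, no block exceeds $N_0$.

The algorithm leaves at least $B-K\ge\gamma$ facilities closed, and these meet at least $h$ blocks. Choose one closed facility in each of $h$ such blocks. If no block exceeds $N_0$, Lemma 8 shows that they all belong to merged pairs with conditional probability at most $(1+1/(2h))^{-h}\le2/3$. Hence, with probability at least $0.33$, some closed facility has a location of its own. Its clients then give

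$$\mathrm{cost}(R)\ge(1-b)/B\ge1/(2B).$$

Let $\nu$ be the number of rare blocks, so that $\mathbb E\,\nu\le\omega k$. If $Q=k$, then $\Pr[\nu>0]\le10^{-4}$. If $Q=\gamma\rho$, Markov's inequality gives

$$\Pr[4\nu b>1/(4\rho)]\le16\rho b\,\omega k\le384j\omega Q<0.04.$$

So $4\nu b\le1/(4\rho)$ with probability at least $0.96$. In that event $\nu\le k/16$, because $b\ge1/k$, and a merged pair exists.

Make each location a cluster. The required size is $n/k=(1+\varepsilon)n/B$. Only the light groups of rare blocks fall short, by at most $4\nu b\,n/B$ clients in total. A merged pair has $(1-3\varepsilon)n/B\ge n/(4B)$ spare clients and can supply them all. The resulting solution is balanced, so $OPT\le1/(4\rho B)$.

Thus $\mathrm{cost}(R)>\rho\cdot OPT$ with probability at least $0.29$. Some fixed instance has failure probability at least this large.

*Case $\gamma>c_2k$.* The claimed bound is now of order $k\ln k$. Take $k$ groups of $n/k$ clients, and give each group its own list of $20k$ facilities. One uniformly random facility of the list shares the location of the group. Distinct locations are at distance $1$, so $OPT=0$. Each client ranks its facility first and all the others in a fixed order.

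If $s\le\frac12k\ln k$, the sample misses some group with probability $1-o(1)$, by the coupon collector bound. Given the sample, the facility of such a group is uniform in its list. It is opened with probability at most $K/(20k)\le1/10$, and otherwise the cost is positive. ∎

Shared locations are not essential. Adding a sufficiently small constant to all distances between distinct points preserves the rankings and the strict inequality $\mathrm{cost}(R)>\rho\cdot OPT$.

## V. CONCLUSION

For large $k$ and $\rho\ge6000$, Theorems 7 and 9 determine the number of sampled rankings up to a constant factor. With $k$ facilities it is $\Theta(k^3/\ln\min(\rho,k))$. Wang's sample size $k\ln k$ is sufficient for a constant ratio when $\Omega(k)$ extra facilities are allowed, and insufficient for any finite ratio when only $o(k)$ are allowed. The constants in our proofs are large and have not been optimized.

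The hard instances for small $\gamma$ use the freedom of the benchmark to have fewer than $k$ clusters. If the benchmark must have exactly $k$ equal clusters, Theorem 7 still holds, but that part of the proof of Theorem 9 does not apply. The optimal sample size in that case remains open.
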